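# Bipartite Consensus via Self-loop Compensation: The Power and Price of Non-reciprocal Edges

Claude

*Autonomous unpublished manuscript*

**Abstract.** Self-loop compensation adds a diagonal matrix to a signed Laplacian. In an undirected network it can produce bipartite consensus for at most one of the $2^{n-1}$ bipartitions of the $n$ agents. This paper shows that a single non-reciprocal edge can destroy this uniqueness. For every $n\ge4$ we construct a signed network, symmetric except on one edge, in which nonnegative self-loops attain a quarter of all bipartitions. The two weights of that edge may have any prescribed nonnegative ratio other than one. Two such edges give one half, and no network exceeds 97%.

We then bound the price of this flexibility. Suppose that a network with at most $t$ non-reciprocal edges, $t\ge1$, attains a fixed fraction of the $2^m$ bipartitions obtained by flipping $m$ groups of agents independently. Then for one of these bipartitions its normalized disturbance gain is at least $\frac1{16}\exp(c\sqrt{m/t})$, where $c>0$ depends only on the fraction. For $2\le t\le m/\log^2m$, a network with $O(m)$ agents matches this exponent up to a constant factor.

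**Index Terms:** Signed Laplacian; self-loop compensation; bipartite consensus; non-reciprocal interaction; fundamental limits.

## I. Introduction

Agents with cooperative and antagonistic interactions may settle into two camps whose states have equal magnitude and opposite signs. For Altafini's protocol on a strongly connected network, this bipartite consensus is tied to structural balance, and the edge signs determine the camps [1].

Shao and Pan [2] place that protocol in a larger family. They keep the edge weights fixed and let each agent $i$ choose a self-loop gain $k_i$. Altafini's protocol corresponds to one particular choice $\boldsymbol k=\boldsymbol\delta$. For structurally balanced, strongly connected networks, directed or not, they show that no other choice gives bipartite consensus. For imbalanced networks they study stabilization with smaller gains and cluster consensus. Their uniqueness result raises a question: *how many different bipartitions can one fixed network attain by changing only its self-loops?*

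Bipartite consensus is known to be possible without structural balance, and conditions based on eventual positivity are given in [3]. The inertia of an undirected signed Laplacian is bounded in terms of its sign pattern in [4]. Our question is different, since it concerns many diagonal modifications of one matrix at once. It also has an oscillator interpretation, because the same matrices govern the stability of Kuramoto states with all phases in $\{0,\pi\}$. With symmetric weights, many such states are stabilized by adding a second harmonic [5]. The honeycomb networks of [6], [7] have $3^{(n-1)/4}$ stable states without it, but these are twisted states rather than binary patterns. We know of no earlier result on the number of attainable bipartitions in general directed networks.

This paper makes three contributions.

1) The largest number of attainable bipartitions is determined within a factor of two. It lies between $2^{n-2}$ and $0.97\cdot2^{n-1}$ for $n\ge3$. For $n\ge4$, one non-reciprocal edge already gives $2^{n-3}$, however small its relative asymmetry.

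2) Such networks are necessarily sensitive. Attaining a fixed fraction of all bipartitions with at most $t\ge1$ non-reciprocal edges forces a normalized $H_\infty$ gain exponential in $\sqrt{n/t}$. The same holds with $m$ in place of $n$ when only $m$ groups of agents change sides.

3) For $m$ groups and $2\le t\le m/\log^2m$, the exponent $\sqrt{m/t}$ is optimal up to a constant factor.

Our constructions use gains $\boldsymbol0\le\boldsymbol k\le\boldsymbol\delta$, while our impossibility results allow arbitrary real gains.

Section II collects notation and tools, and Section III introduces attainable bipartitions. Section IV gives the construction with one non-reciprocal edge. Section V treats the gain, and Section VI concludes.

## II. Preliminaries

### A. Notations

We write $\|\cdot\|$ for the Euclidean and spectral norms and $\|\cdot\|_F$ for the Frobenius norm. Vector inequalities are entrywise. For a real symmetric $S$, let $\nu(S)$ be the number of its nonpositive eigenvalues. This is the largest dimension of a subspace on which $x^TSx\le0$, so $\nu(H^TSH)\le\nu(S)$ for every injective $H$.

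A matrix is *positive stable* if all its eigenvalues have positive real part. Put
$$\Gamma(A)=\sup_{\operatorname{Re}s\ge0}\|(sI+A)^{-1}\|,$$
which is finite exactly when $A$ is positive stable.

### B. Graph Theory

A signed network on $n\ge2$ agents is given by a real matrix $W=[w_{ij}]$ with zero diagonal. Its signed Laplacian is $\mathcal L(W)=\operatorname{diag}(W\mathbf 1)-W$. Let
$$\delta_i=\sum_j(|w_{ij}|-w_{ij}),\qquad \omega(W)=\max_i\sum_j(|w_{ij}|+|w_{ji}|).$$
An unordered pair $\{i,j\}$ is a *non-reciprocal edge* if $w_{ij}\ne w_{ji}$. The network is *undirected* if it has no such edge.

A *bipartition* is a vector $\sigma\in\{\pm1\}^n$, with $\sigma$ and $-\sigma$ identified. There are $2^{n-1}$ of them, including $\mathbf 1$, which stands for ordinary consensus.

### C. Auxiliary Results

In the next two lemmas the $\tau_j$ are independent uniform signs.

**Lemma 1** (Veraar [8, Proposition 3.2]). *For all real $a_{ij}$, $\ \mathbb P\big(\sum_{i<j}a_{ij}\tau_i\tau_j\ge0\big)>3/100$.*

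**Lemma 2** (Kolmogorov–Rogozin inequality, see [9]). *There is an absolute constant $C_0\ge1$ such that, for all real $h,w_j$ and all $\rho>0$,*
$$\mathbb P\Big(\Big|h+\sum_jw_j\tau_j\Big|\le\rho\Big)\le C_0\,\rho\,\Big(\sum_j\min\{w_j^2,\rho^2\}\Big)^{-1/2}.$$

We also need a quantitative form of the standard elimination of fast modes [10].

**Lemma 3.** *Let $A=\begin{bmatrix}A_{11}&A_{12}\\A_{21}&A_{22}\end{bmatrix}$ and $B\ge1$ satisfy $\|A\|\le B$ and $\Gamma(A_{11})\le B$. If $\Lambda\ge4B^3$, then $\Gamma(A+\Lambda\operatorname{diag}(0,I))\le2B$.*

*Proof.* Let $\operatorname{Re}s\ge0$ and $X=(sI+A_{11})^{-1}$. The Schur complement
$$\Sigma=(s+\Lambda)I+A_{22}-A_{21}XA_{12}$$
has $\|\Sigma^{-1}\|\le1/(2B^3)$. The inverse to be bounded is
$$\begin{bmatrix}X&0\\0&0\end{bmatrix}+\begin{bmatrix}-XA_{12}\\I\end{bmatrix}\Sigma^{-1}\begin{bmatrix}-A_{21}X&I\end{bmatrix}.\tag{1}$$
Its norm is at most $B+(1+B^4)/(2B^3)\le2B$. ∎

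## III. Attainable Bipartitions

The compensated dynamics of [2] is
$$\dot x=-\mathcal L^{\boldsymbol k}x,\qquad \mathcal L^{\boldsymbol k}=\mathcal L(W)+\operatorname{diag}(\boldsymbol k).\tag{2}$$

**Definition 1.** A bipartition $\sigma$ is *attainable* if, for some $\boldsymbol k\in\mathbb R^n$, the kernel of $\mathcal L^{\boldsymbol k}$ is $\operatorname{span}\{\sigma\}$ and every solution of (2) converges.

The equation $\mathcal L^{\boldsymbol k}\sigma=0$ determines the gains:
$$k_i(\sigma)=-2\sum_{j:\,\sigma_j\ne\sigma_i}w_{ij}\ \le\ \delta_i.\tag{3}$$
With these gains $\mathcal L^{\boldsymbol k}$ equals
$$M_\sigma=M_\sigma(W)=\operatorname{diag}\big(\sigma_i[W\sigma]_i\big)-W.$$
This is the unique matrix that has off-diagonal entries $-w_{ij}$ and annihilates $\sigma$. The dynamics becomes
$$\dot x_i=\sum_jw_{ij}(x_j-\sigma_i\sigma_jx_i).\tag{4}$$

Let $\bar M_\sigma$ be the operator induced by $M_\sigma$ on $\mathbb R^n/\operatorname{span}\{\sigma\}$, with the quotient norm. Equivalently, it is the compression of $M_\sigma$ to $\sigma^\perp$. Then $\sigma$ is attainable if and only if $\bar M_\sigma$ is positive stable.

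### A. Undirected Signed Networks

For undirected networks, uniqueness does not require structural balance. The argument is the classical eigenvalue certificate for a maximum cut [11].

**Proposition 1.** *An undirected network has at most one attainable bipartition.*

*Proof.* If $\sigma$ is attainable, then $M_\sigma$ is positive semidefinite with kernel $\operatorname{span}\{\sigma\}$. For every other bipartition $\tau$,
$$0<\tau^TM_\sigma\tau=\sigma^TW\sigma-\tau^TW\tau.$$
Thus $\sigma$ is the unique maximizer of $\tau^TW\tau$. ∎

### B. Directed Signed Networks

**Example 1.** Consider
$$W=\begin{bmatrix}0&2&-1\\2&0&0\\6&-7&0\end{bmatrix}.$$
For $\boldsymbol k=\boldsymbol0$, the spectrum of $\mathcal L^{\boldsymbol k}$ is $\{0,1,1\}$ and the agents reach consensus. For $\boldsymbol k=[2,0,2]^T$, the spectrum is $\{0,3\pm2\mathrm i\}$ and the kernel is spanned by $[1,1,-1]^T$. Hence both bipartitions are attainable.

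A positive fraction of the bipartitions is always out of reach.

**Proposition 2.** *Every network has fewer than $0.97\cdot2^{n-1}$ attainable bipartitions.*

*Proof.* An attainable $\sigma$ satisfies $0<\operatorname{tr}M_\sigma=\sum_{i<j}(w_{ij}+w_{ji})\sigma_i\sigma_j$. Apply Lemma 1 with $a_{ij}=-(w_{ij}+w_{ji})$. ∎

## IV. The Power of One Non-reciprocal Edge

We first show that all the asymmetry at an agent can be moved onto a single edge. Fix $\theta\ge0$ with $\theta\ne1$, and let $U$ be a set of agents that meets every non-reciprocal edge of $W$. Replace each $u\in U$ by two copies $u',u''$, and set
$$\pi_u=\frac1{1+\theta}\begin{bmatrix}1\\\theta\end{bmatrix},\qquad p_u=\frac{1+\theta}{1-\theta}\begin{bmatrix}1\\-1\end{bmatrix},\qquad q_u=\frac1{1-\theta}\begin{bmatrix}-\theta\\1\end{bmatrix}.$$
These vectors satisfy
$$\pi_u^Tp_u=\mathbf 1^Tq_u=1,\qquad \pi_u^Tq_u=\mathbf 1^Tp_u=0.\tag{5}$$
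For $i\notin U$, put $\pi_i=p_i=q_i=1$. Define a symmetric block matrix $Z$ by $Z_{ij}=w_{ij}$ if $i,j\notin U$, and otherwise by
$$Z_{ij}=w_{ij}\,p_iq_j^T+w_{ji}\,q_ip_j^T.\tag{6}$$

The *split network* $W'$ is obtained from $Z$ by adding, for a parameter $\Lambda>0$, the weights
$$w'_{u''u'}=\frac{\Lambda}{1+\theta},\qquad w'_{u'u''}=\frac{\theta\Lambda}{1+\theta}\qquad(u\in U).$$
It has exactly $|U|$ non-reciprocal edges, each with weight ratio $\theta$. Let $E$ be the matrix that duplicates the coordinates in $U$.

**Lemma 4.** *There is a constant $C_\theta$ with the following property. Let $\gamma\in[0,1]$ and $B\ge1$, and suppose that $\omega(W)\le B$ and $\Gamma(\bar M_\sigma(W)-\gamma I)\le B$. Then*
$$\Gamma\big(\bar M_{E\sigma}(W')-\gamma I\big)\le C_\theta B\qquad\text{for all }\Lambda\ge C_\theta B^3.$$

*Proof.* Let $\Pi$ be block diagonal with blocks $\pi_i^T$. Then $\Pi E=I$, and (5) gives $\Pi ZE=W$. The added weights contribute the block $\Lambda(I-\mathbf 1\pi_u^T)$ at each $u\in U$, so
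$$M_{E\sigma}(W')=M_{E\sigma}(Z)+\Lambda(I-E\Pi).$$
The matrix $\Pi M_{E\sigma}(Z)E$ has off-diagonal entries $-w_{ij}$ and annihilates $\sigma$. It therefore equals $M_\sigma(W)$.

The map $x\mapsto(\Pi x,(I-E\Pi)x)$ is an isomorphism onto $\mathbb R^n\oplus\ker\Pi$ that sends $E\sigma$ to $(\sigma,0)$. It and its inverse have absolutely bounded norms, and so do the induced maps on the quotients. In these coordinates $\bar M_{E\sigma}(W')-\gamma I$ takes the form $A+\Lambda\operatorname{diag}(0,I)$, where $A_{11}=\bar M_\sigma(W)-\gamma I$ and $\|A\|=O_\theta(B)$. Lemma 3 finishes the proof. ∎

**Theorem 1.** *Let $\varepsilon>0$.*

*1) For every $n\ge3$ there is a strongly connected network with exactly two non-reciprocal edges that attains all $2^{n-2}$ bipartitions keeping two designated agents together.*

*2) For every $n\ge4$ and every $\theta\ge0$, $\theta\ne1$, there is a strongly connected network with exactly one non-reciprocal edge, of weight ratio $\theta$, that attains all $2^{n-3}$ bipartitions keeping each of two designated disjoint pairs together.*

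*For each of these bipartitions, $\boldsymbol0\le\boldsymbol k(\sigma)\le\boldsymbol\delta$, $\ \|\boldsymbol k(\sigma)\|_1\le\varepsilon$, and the nonzero eigenvalues of $M_\sigma$ have real part greater than $1$.*

*Proof.* The idea is that two opposite weights placed on agents of the same camp contribute nothing to (3), however large they are. We combine this with the usual high-gain scaling of a chain of integrators [12].

Take agents $a,b,1,\dots,m$ with $m\ge1$, and define $\beta_0,\dots,\beta_m>0$ by
$$(s+2)^{m+1}=s^{m+1}+\sum_{j=0}^m\beta_js^{m-j}.$$
For small $\eta>0$, let $W^0$ be the undirected network with the following edges:

- $\{a,b\}$, of weight $\beta_0/2$;
- $\{j,j+1\}$ for $1\le j<m$, of weight $-\eta$;
- $\{j,a\}$ for odd $j$ and $\{j,b\}$ for even $j$, of weight $-\beta_j\eta^{m+1-j}$.

Fix $\phi\in(0,1]$. Obtain $W$ from $W^0$ by multiplying the row of agent $1$ by $\phi$, and then adding $\eta^{-m}$ to $w_{1a}$ and $-\eta^{-m}$ to $w_{1b}$.

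Let $\sigma_a=\sigma_b=1$, the other signs being arbitrary. Represent the quotient by $\xi=x-x_b\sigma$, so that $\xi_b=0$. By (4),
$$\dot\xi_i=f_i-\sigma_if_b,\qquad f_i=\sum_jw_{ij}(\xi_j-\sigma_i\sigma_j\xi_i).$$
Substitute $\xi_a=\eta^my_0$ and $\xi_j=(-\eta)^{j-1}y_j$ for $1\le j\le m$. Writing $O(\eta)$ for a linear form in $y$ with coefficients of that order, we obtain
$$\begin{aligned}
f_a&=-\eta^m\Big(\tfrac{\beta_0}2y_0+\sum_{j\text{ odd}}\beta_jy_j+O(\eta)\Big),\\
f_b&=\eta^m\Big(\tfrac{\beta_0}2y_0+\sum_{j\ge2\text{ even}}\beta_jy_j\Big),\\
f_j&=(-\eta)^{j-1}\big(y_{j-1}+O(\eta)\big),\qquad 1\le j\le m.
\end{aligned}$$
For $j=1$, the last line uses the cancellation of the two terms $\mp\eta^{-m}\sigma_1\xi_1$. For $j\ge2$, the leading term is $-\eta\xi_{j-1}$ and all others are $O(\eta^j)$. Since $f_b=O(\eta^m)$, it follows that
$$\dot y_0=-\sum_{j=0}^m\beta_jy_j+O(\eta),\qquad \dot y_j=y_{j-1}+O(\eta)\quad(1\le j\le m).$$
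The limiting system does not depend on $\sigma$ and has characteristic polynomial $(s+2)^{m+1}$. Hence, for small $\eta$, the operator $\bar M_\sigma-I$ is positive stable for all $2^m$ choices of $\sigma$.

1) Take $m=n-2$ and $\phi=1$. The non-reciprocal edges are $\{1,a\}$ and $\{1,b\}$. In (3), the edge $\{a,b\}$ never appears, and the terms $\pm\eta^{-m}$ appear together or not at all. All remaining terms come from negative weights of size $O(\eta)$. Thus $\boldsymbol k(\sigma)\ge\boldsymbol0$, and $\|\boldsymbol k(\sigma)\|_1\le\varepsilon$ for small $\eta$. The network contains both directions of every edge of the connected graph $W^0$, so it is strongly connected.

2) Take $m=n-3$ and $\phi=1/(1+\theta)$, and split with $U=\{1\}$. Since $\phi p_1+q_1=[1,0]^T$, formula (6) shows that $Z$ is the sum of two parts. The first is $W^0$, with $1'$ in the role of agent $1$. The second is the block $\eta^{-m}p_1[1,-1]$ between $\{1',1''\}$ and $\{a,b\}$, together with its transpose.

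This block has zero row and column sums, so it contributes nothing to (3) for the bipartitions $E\sigma$. The edge $\{1',1''\}$ contributes nothing either. The bounds on $\boldsymbol k$ follow as in 1), independently of $\Lambda$. The graph of $Z$ is connected. Finally, fix $\eta$ and apply Lemma 4 with $\gamma=1$ and $\Lambda$ large. ∎

**Corollary 1.** *For $n\ge3$, the maximum number of attainable bipartitions lies between $2^{n-2}$ and $0.97\cdot2^{n-1}$, whether or not $\boldsymbol k\ge\boldsymbol0$ is required.*

**Remark 1.** Both families contain $\sigma=\mathbf 1$, so the uncompensated networks reach ordinary consensus. Damping of total size at most $\varepsilon$ then selects any other member of the family, with convergence rate above $1$. The edge weights, however, depend on $\varepsilon$ and span many orders of magnitude.

## V. The Price of Few Non-reciprocal Edges

We now show that poor conditioning is unavoidable.

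**Definition 2.** The *normalized gain* of an attainable bipartition is $\kappa(\sigma)=\omega(W)\,\Gamma(\bar M_\sigma)$.

Here $\Gamma(\bar M_\sigma)$ is the $H_\infty$ gain from an additive disturbance in (4) to the component of $x$ orthogonal to $\sigma$. The factor $\omega(W)$ makes $\kappa$ independent of the unit of time.

**Definition 3.** Fix $\sigma^0\in\{\pm1\}^n$ and a partition of the agents into nonempty groups $\mathcal V_0,\dots,\mathcal V_m$. The $2^m$ bipartitions obtained by negating $\sigma^0$ on unions of $\mathcal V_1,\dots,\mathcal V_m$ form an *$m$-cube*.

The set of all bipartitions is an $(n-1)$-cube. The families in Theorem 1 are cubes of dimensions $n-2$ and $n-3$.

### A. Lower Bound

The proof compares two estimates. In an undirected network, a dense family of bipartitions always contains one with many nonpositive eigenvalues. On the other hand, a low-rank change can stabilize only a few such eigenvalues unless the gain is large.

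**Lemma 5.** *For each $\alpha\in(0,1]$ there is $C(\alpha)$ with the following property. If $W$ is an undirected network on $m+1$ agents and $\mathcal S$ is a set of at least $\alpha2^m$ bipartitions, then*
$$m\le C(\alpha)\max_{\tau\in\mathcal S}\nu(M_\tau).$$

*Proof.* A small symmetric perturbation of $W$ does not increase any $\nu(M_\tau)$, so we may assume that all off-diagonal weights are nonzero. Denote the maximum by $\nu_*$. Since $M_\tau\tau=0$, we have $\nu_*\ge1$. Normalize $\tau_0=1$, so that $\mathcal S\subseteq\{\pm1\}^m$, and put
$$Q=\lceil(2C_0/\alpha)^2\rceil,\qquad\rho=\sqrt\alpha/(16Q).$$

*Step 1: passing to a regular subcube.* Consider all subcubes obtained by fixing some number $j\ge0$ of coordinates. Choose one that maximizes the density of $\mathcal S$ in it times $(3/2)^{-j/Q}$. Comparison with $j=0$ shows that this density is at least $\alpha$ and that $j\le Q\log_{3/2}(1/\alpha)$. Let $F$ be the set of free coordinates and $r=|F|=m-j$. It suffices to bound $r$, and we may assume $r\ge2$.

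Let $\mathbb P$ be uniform on the subcube and $\mu$ uniform on its intersection with $\mathcal S$. Then $\mu\le\mathbb P/\alpha$. By maximality, $\mu\le\frac32\mathbb P$ on events that depend on at most $Q$ free coordinates.

*Step 2: affine forms are not small.* Let $\ell=h+\sum_{j\in F}w_j\tau_j$, and write $\|\ell\|^2=h^2+\sum_jw_j^2$. We claim that
$$\mathbb E_\mu|\ell|\ge\tfrac\rho2\|\ell\|.\tag{7}$$
Assume $\|\ell\|=1$. If $\sum_j\min\{w_j^2,\rho^2\}\ge Q\rho^2$, then Lemma 2 gives $\mu(|\ell|\le\rho)\le C_0/(\alpha\sqrt Q)\le1/2$, which proves (7).

Otherwise write $\ell=\ell_1+\ell_2$, where $\ell_1$ consists of $h$ and the fewer than $Q$ terms with $|w_j|\ge\rho$. Then $\|\ell_2\|^2\le Q\rho^2\le3/4$, so some coefficient of $\ell_1$ has modulus $a\ge1/(2\sqrt Q)$. Pair the points of the subcube by flipping the corresponding sign, or all free signs if that coefficient is $h$. This shows that $\mathbb P(|\ell_1|<a)\le1/2$, whence $\mu(|\ell_1|\ge a)\ge1/4$. Therefore
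$$\mathbb E_\mu|\ell|\ge\frac a4-\sqrt{\frac{Q\rho^2}\alpha}\ge\frac1{16\sqrt Q}\ge\rho.$$

*Step 3: counting eigenvalues.* The principal submatrix of $M_\tau$ on $F$ has diagonal entries $\tau_i\ell_i$, where $\ell_i=h_i+\sum_{j\in F}w_{ij}\tau_j$ and $h_i$ is constant on the subcube. Put $d_i=\|\ell_i\|>0$, and let $N$ be this submatrix with entry $(i,j)$ divided by $\sqrt{d_id_j}$. Then $\nu(N)\le\nu_*$ on the support of $\mu$. By the symmetry of $W$,
$$\sum_{i\ne j}\frac{w_{ij}^2}{d_id_j}\le\sum_{i\ne j}\frac{w_{ij}^2}{d_i^2}\le r,$$
where the indices range over $F$. Hence $\mathbb E_{\mathbb P}\|N\|_F^2\le2r$. By the orthogonality of the monomials in $\tau$,
$$\mathbb E_{\mathbb P}(\operatorname{tr}N)^2=\sum_i\frac{h_i^2}{d_i^2}+\sum_{i<j}w_{ij}^2\Big(\frac1{d_i}+\frac1{d_j}\Big)^2\le2r.$$
Thus $\mathbb E_\mu\|N\|_F$ and $\mathbb E_\mu|\operatorname{tr}N|$ are both at most $\sqrt{2r/\alpha}$.

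On the support of $\mu$, the Cauchy–Schwarz inequality for the negative eigenvalues gives
$$\sum_i|N_{ii}|\le\sum_i|\lambda_i(N)|\le\operatorname{tr}N+2\sqrt{\nu_*}\,\|N\|_F.$$
Taking expectations and using (7), we get $\rho r/2\le3\sqrt{2\nu_*r/\alpha}$. Therefore $r\le72\nu_*/(\alpha\rho^2)$. ∎

The next lemma uses Blaschke factors, as in the classical limitations imposed by unstable poles [13]. A related product of two logarithms occurs in the Zolotarev estimates of [14].

**Lemma 6.** *Let $S$ be real symmetric. Suppose that $\operatorname{rank}(A-S)\le t$, $\ \|A\|,\|S\|\le1$ and $\Gamma(A)\le K$. Then $\nu(S)\le4t\log_2^2(8K)$.*

*Proof.* Note that $K\ge1$. Put $\gamma=1/(2K)$, $A'=A-\gamma I$ and $S'=S-\gamma I$. A Neumann series gives $\Gamma(A')\le2K$. The rational function
$$\varphi(s)=\frac{\det(sI+S')}{\det(sI+A')}$$
has no poles in $\operatorname{Re}s\ge0$. It has $\nu(S)$ zeros in $[\gamma,2)$, counted with multiplicity.

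We use the inequality $|\det(I+X)|\le(1+\|X\|)^{\operatorname{rank}X}$ twice. With $X=(sI+A')^{-1}(S-A)$, it gives $|\varphi(s)|\le(5K)^t$ for $\operatorname{Re}s\ge0$. Next let $z=\rho(1+\mathrm i)$ with $\rho\ge\gamma$. Since $S'$ is symmetric, $\|(zI+S')^{-1}\|\le1/\rho\le2K$. With $X=(zI+S')^{-1}(A-S)$, the inequality gives $|\varphi(z)|\ge(5K)^{-t}$.

Suppose that $\varphi$ has $\nu_\rho$ zeros $\lambda$ in $[\rho,2\rho)$. Each satisfies $|z-\lambda|^2\le\frac15|z+\lambda|^2$, which is equivalent to $(\lambda-\rho)(\lambda-2\rho)\le0$. Dividing $\varphi$ by the factors $(s-\lambda)/(s+\lambda)$ and applying the maximum principle, we obtain
$$(5K)^{-t}\le|\varphi(z)|\le(5K)^t\,5^{-\nu_\rho/2}.$$
Hence $\nu_\rho\le4t\log_5(5K)$. Finally, $\lceil\log_2(4K)\rceil$ such intervals cover $[\gamma,2)$. ∎

**Theorem 2.** *For each $\alpha\in(0,1]$ there is $c(\alpha)>0$ with the following property. Let $t\ge1$, and suppose that some set of at most $t$ agents meets every non-reciprocal edge. (This holds if there are at most $t$ such edges.) If $\mathcal S$ consists of at least $\alpha2^m$ attainable members of an $m$-cube, then*
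$$\max_{\sigma\in\mathcal S}\kappa(\sigma)\ge\frac1{16}\exp\Big(c(\alpha)\sqrt{m/t}\Big).$$

*Proof.* Call the set of agents $U$ and the maximum $\kappa$, and write $\omega=\omega(W)$. Let $W^s$ be the symmetric matrix that agrees with $W$ in every row outside $U$ and vanishes on $U\times U$. The absolute row and column sums of $W$ and $W^s$ are at most $\omega$. Hence $M_\sigma(W)$ and $M_\sigma(W^s)$ have norm at most $2\omega$, and in particular $\kappa\ge1/2$.

These two matrices differ only in the rows indexed by $U$. Compress them to $\sigma^\perp$, divide by $2\omega$, and apply Lemma 6 with $K=2\kappa$. This yields
$$\nu(M_\sigma(W^s))\le1+4t\log_2^2(16\kappa)\qquad(\sigma\in\mathcal S).\tag{8}$$

Let $H$ be the $n\times(m+1)$ matrix whose $j$th column equals $\sigma^0$ on $\mathcal V_j$ and zero elsewhere. The cube consists of the vectors $H\tau$ with $\tau\in\{\pm1\}^{m+1}$. Let $W^q$ be the off-diagonal part of $H^TW^sH$. The matrix $H^TM_{H\tau}(W^s)H$ has off-diagonal part $-W^q$ and annihilates $\tau$, so it equals $M_\tau(W^q)$. Since $H$ is injective, (8) also bounds $\nu(M_\tau(W^q))$ whenever $H\tau\in\mathcal S$. Lemma 5 now gives $m\le5C(\alpha)\,t\log_2^2(16\kappa)$. ∎

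### B. Optimality

**Theorem 3.** *There is an absolute constant $C$ with the following property. For $2\le t\le m$, some strongly connected network with $3m+2t$ agents and exactly $t$ non-reciprocal edges attains every member of an $m$-cube, with*
$$\boldsymbol0\le\boldsymbol k(\sigma)\le\boldsymbol\delta,\qquad\kappa(\sigma)\le m^C\exp\Big(C\sqrt{m/t}\Big).$$

*Proof.* Let $r=\lceil m/(t-1)\rceil\le3m/t$. Call a quantity *moderate* if its modulus is at most an absolute power of $me^{\sqrt r}$.

Divide $m$ *free* agents into $t-1$ nonempty teams of size at most $r$. Each free agent $i$ has two helpers $i^+,i^-$, and each team has a controller $h$. One further agent $g$ is shared by all teams. The signs $\sigma_i$ of the free agents are arbitrary, and all other signs are $+1$ for now.

*Step 1: choosing the poles.* Number the members of a team $1,2,\dots$, and use Newman's geometric nodes $\lambda_i=e^{-i/\sqrt r}$ [15]. Expand
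$$\Phi(s)=(s+1)\prod_i\frac{s+\lambda_i}{s-\lambda_i}=s+\beta+\sum_i\frac{R_i}{s-\lambda_i}.$$
Here $\beta=1+2\sum_i\lambda_i$ is positive and moderate. Since $\log\coth(x/2)$ is decreasing with integral $\pi^2/4$ over $(0,\infty)$, the residues are moderate too:
$$|R_i|\le4\prod_{j\ne i}\frac{\lambda_i+\lambda_j}{|\lambda_i-\lambda_j|}\le4\prod_{l\ge1}\coth^2\frac l{2\sqrt r}\le4e^{\pi^2\sqrt r/2}.$$

*Step 2: the network before splitting.* Give the edges $\{i,i^\pm\}$ the reciprocal weights $\pm\lambda_i/\sqrt2$, and give $\{i^+,i^-\}$ the reciprocal weight $-\Lambda_0/2$. The remaining nonzero weights are
$$\begin{gathered}
w_{ih}=1,\qquad w_{ig}=-1,\qquad w_{i^\pm h}=\pm\tfrac1{\sqrt2},\qquad w_{i^\pm g}=\Lambda_0\mp\tfrac1{\sqrt2},\\
w_{hi^\pm}=\mp\tfrac{R_i}{\sqrt2},\qquad w_{hg}=\beta.
\end{gathered}$$
The row of $g$ is zero. Put $\xi=x-x_g\sigma$ and
$$u_i=\frac{\xi_{i^+}-\xi_{i^-}}{\sqrt2},\qquad v_i=\frac{\xi_{i^+}+\xi_{i^-}}{\sqrt2}.$$
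These coordinates distort the quotient norm by a factor $O(\sqrt m)$. The teams decouple, and (4) becomes
$$\begin{aligned}
\dot\xi_i&=\lambda_iu_i+\xi_h,&\qquad \dot u_i&=\lambda_i\xi_i+\xi_h-\sigma_i\lambda_iv_i/\sqrt2,\\
\dot\xi_h&=-\beta\xi_h-\sum_iR_iu_i,&\qquad \dot v_i&=-\Lambda_0v_i-\sigma_i\lambda_iu_i/\sqrt2.
\end{aligned}$$

Let $-A_{11}$ be the matrix of this system with the variables $v_i$ deleted. It does not depend on $\sigma$. Its $(\xi_i,u_i)$ blocks are symmetric with eigenvalues $\pm\lambda_i$, and eliminating them from $sI+A_{11}$ leaves the Schur complement $\Phi(s)$. Thus
$$\det(sI+A_{11})=\Phi(s)\prod_i(s^2-\lambda_i^2)=(s+1)\prod_i(s+\lambda_i)^2,$$
and $A_{11}$ is positive stable.

On the imaginary axis, the resolvents of those blocks have norm at most $e^{\sqrt r}$, and $|\Phi(s)|=|s+1|\ge1$. By the block inverse formula (1) and the maximum principle, $\Gamma(A_{11})$ is moderate. Lemma 3 now provides a moderate $\Lambda_0\ge1+\max_i|R_i|$ for which $\Gamma(\bar M_\sigma)$ is moderate for all $2^m$ choices of $\sigma$.

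*Step 3: splitting.* The set $U$ formed by $g$ and the controllers has $t$ elements and meets every non-reciprocal edge. Apply Lemma 4 with $\theta=\gamma=0$ and a sufficiently large moderate $\Lambda\ge\omega(Z)$. The split network has $3m+2t$ agents and $t$ non-reciprocal edges, and every $\kappa(E\sigma)$ is moderate.

By (6), an agent $j\notin U$ is joined to the first copy of $u\in U$ with weight $w_{uj}$, and to the second with weight $w_{ju}-w_{uj}$. The edges $\{h',g''\}$ and $\{h'',g''\}$ have weights $\beta$ and $-\beta$.

*Step 4: making the gains nonnegative.* Let $G$ be diagonal, with entries $-1$ at the second copies and $+1$ elsewhere. Replace $W'$ by $GW'G$ and $E\sigma$ by $GE\sigma$. This conjugates $M_{E\sigma}$ by $G$ and preserves $\kappa$. Formula (3) then gives the following.

- A free agent has gain $0$. Its weights to $i^+,i^-$ cancel, as do those to $h'',g''$.
- A helper has gain at least $2\Lambda_0-\sqrt2(|R_i|+\lambda_i)\ge0$.
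- The first copies have gains $k_{h'}=2\beta$ and $k_{g'}=0$.
- A second copy has gain at least $2\Lambda-2\omega(Z)\ge0$.

All agents except $g'$ are connected through reciprocal edges. Give the entry $(g',g'')$ a sufficiently small negative weight. The network becomes strongly connected and acquires no new non-reciprocal edge. The gains remain nonnegative, and by continuity each $\kappa$ at most doubles. ∎

**Corollary 2.** *Let $m\to\infty$ and $2\le t\le m/\log^2m$. Among networks with at most $t$ non-reciprocal edges that attain a whole $m$-cube, the infimum of the largest normalized gain on the cube is $\exp(\Theta(\sqrt{m/t}))$. Moreover, to attain an $m$-cube with normalized gain polynomial in $m$, order $m/\log^2m$ non-reciprocal edges are necessary and sufficient.*

*Proof.* Combine Theorems 2 and 3, noting that $\log m\le\sqrt{m/t}$ in the stated range. ∎

Table I summarizes the counting results.

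**Table I.** Largest fraction of attainable bipartitions, for $n\ge4$.

| Non-reciprocal edges | At least | At most |
|---|---|---|
| none | $2^{1-n}$ | $2^{1-n}$ |
| one | $1/4$ | $0.97$ |
| two, or unrestricted | $1/2$ | $0.97$ |

## VI. Concluding Remarks

The uniqueness of the compensation that yields bipartite consensus extends from structurally balanced networks to all undirected networks. It does not extend to networks with even one non-reciprocal edge, where self-loops may select a constant fraction of all bipartitions. With a bounded number of such edges, this requires a normalized gain exponential in $\sqrt n$.

Two questions remain open. The first is the exact maximal fraction between $1/2$ and $0.97$. The second concerns the range in which Theorem 2 is sharp. The matching construction uses at least two non-reciprocal edges and more than $3m$ agents. We do not know whether the exponent is also optimal for a single non-reciprocal edge, or for a constant fraction of all bipartitions.
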